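# A sharp lower bound on the mixing time of the Glauber dynamics for colourings with at least Δ colours

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Glauber dynamics for proper $k$-colourings is known to need order $n\log n$ steps on $n$-vertex graphs of bounded degree, with a constant which tends to zero as the maximum degree $\Delta$ grows. We prove that, on every graph and for every $k\ge\max\{2,\Delta\}$, the Metropolis form of the dynamics needs at least $(\frac12-o(1))\,n\log n$ steps to come within a fixed distance $\varepsilon<1/2$ of the uniform distribution. The graph with no edges attains this bound when $k=n^{o(1)}$. For fixed $k$ and $\varepsilon$ and large $n$, we show that it is the unique fastest-mixing graph of maximum degree at most $k$. The asymptotic bound also holds for the heat-bath dynamics when $k\ge 3\Delta/2$.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta$, and let $C$ be a set of $k\ge2$ colours. A colouring $x\in C^V$ is *proper* if no edge is monochromatic. We always assume that a proper colouring exists. One step of the *Glauber dynamics* picks a pair $(v,c)\in V\times C$ uniformly, and gives $v$ the colour $c$ unless a neighbour of $v$ already has it. This is the Metropolis form of the chain. In the *heat-bath* form, $v$ instead receives a uniform colour from those missing from its neighbourhood. The mixing time $\tau(\varepsilon)$ is the number of steps needed, from the worst start, to come within total variation distance $\varepsilon$ of the uniform distribution on proper colourings.

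Jerrum [10] proved that $O(n\log n)$ steps suffice for bounded degree when $k>2\Delta$, and Vigoda [13] obtained a polynomial bound when $k>11\Delta/6$. Dyer, Greenhill and Molloy [7] showed that the $O(n\log n)$ bound holds, with an absolute constant, down to $k=(2-\eta)\Delta$ for a small $\eta>0$. Recent preprints give order $n\log n$ when $k\ge(1+\delta)\Delta$ and $\Delta$ is large [15], and a polynomial bound when $k\ge\Delta+2$ [16].

An $O(n\log n)$ bound is called optimal in [7] because that many steps are needed to visit every vertex. The authors note that this reasoning had been made rigorous for the graph with no edges [4]. This suggests a question: can edges ever make the chain mix faster? Counting unvisited vertices does not answer it. The edgeless graph mixes while about $\sqrt n$ vertices are still unvisited (for fixed $k$), and in other graphs the visited vertices might compensate for the unvisited ones.

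Dyer, Goldberg and Jerrum [5] proved an $\Omega(n\log n)$ bound for the path. Hayes and Sinclair [9] proved a bound of order $n\log n/(\Delta\log^2\Delta)$ for general spin systems, and showed that in this generality some dependence on $\Delta$ is necessary. Exact constants are known for various systems on lattices [12, 14]. For the ferromagnetic Ising model on any graph, Ding and Peres [3] proved the bound $(\frac14-o(1))n\log n$, improved to $(\frac12-o(1))n\log n$ in an appendix to the arXiv version. Their proofs use monotonicity. They conjectured analogous bounds for the heat-bath dynamics of proper colourings and of the Potts model.

We obtain the constant $\frac12$ for the Metropolis chain whenever $k\ge\Delta$. This includes the whole range $k\ge\Delta+2$ in which the chain is ergodic on every graph. In fact $\Delta$ can be replaced by the largest eigenvalue $\rho\le\Delta$ of the adjacency matrix.

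**Theorem 1** *Fix $0<\varepsilon<1/2$. If $G$ has $n\ge3$ vertices and $k\ge\rho$, then the Glauber dynamics satisfies*
$$\tau(\varepsilon)\ \ge\ \tfrac12 n\log n-n\log\log n-O_\varepsilon(n). \tag{1}$$
*If $k\ge(1+\delta)\rho$ for some $\delta>0$, then $\tau(\varepsilon)\ge\frac12n\log n-O_{\varepsilon,\delta}(n)$.*

The implied constants do not depend on $G$ or $k$. The edgeless graph has $\tau(\varepsilon)\le\frac12n\log(nk)+O_\varepsilon(n)$, so the leading term is best possible when $k=n^{o(1)}$. For fixed $k$ we can answer the question above exactly.

**Theorem 2** *Fix $k\ge2$ and $0<\varepsilon<1/2$, and let $n$ be sufficiently large. If $G$ has $n$ vertices, at least one edge, and $\rho\le k$, then $\tau(\varepsilon)$ is strictly larger for $G$ than for the edgeless graph on $n$ vertices.*

Both theorems come from an estimate for general single-site chains, which uses neither monotonicity nor contraction. It also proves the conjecture of Ding and Peres, with constant $\frac12$, for colourings with $k\ge3\Delta/2$ and for a range of Potts models (Corollary 1).

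We outline the argument, measuring time $t$ in units of $n$ steps. Start from a random colouring and count the vertices which have their initial colour at time $t$. On average this count exceeds its equilibrium value by an amount $\phi(t)$ of order at least $ne^{-t}$. The difficulty is its variance. When $k$ is near $\Delta$, path coupling only says that disagreements grow at most like $e^t$. The usual coupling bound on the variance (see [11, 3]) is then of order $ne^{2t}$, which gives the constant $\frac14$.

We make two changes. First, we condition on the colouring at time $t/2$, so that disagreements grow for only half the time. Second, we bound the resulting squared matrix norm by a worst-case operator norm times an average trace. The trace is a Dirichlet form, and decays with $\phi$. Up to logarithmic factors the variance is then at most $e^t\phi(t)$, which gives the constant $\frac12$.

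The convexity argument for $\phi$ is that of Hayes and Sinclair [9]. As in [3], we use the fact that fast mixing implies a Poincaré inequality. The Euclidean norm of the influence matrix was used for upper bounds in [8, 6].

Section 2 sets up notation and states the general theorem. Section 3 collects preliminary estimates. The variances, and the effect of isolated vertices, are calculated in Section 4. The theorems are proved in Section 5.

## 2 Notation, and single-site dynamics in continuous time

Logarithms are natural. We write $|a|$ for the Euclidean norm of a vector, and $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms of a matrix. If $M$ is positive semidefinite then
$$\|M\|_F^2\le\|M\|\operatorname{tr}M. \tag{2}$$
Besides total variation distance, we use Le Cam's distance
$$\Lambda(\mu,\nu)=\frac12\sum_y\frac{(\mu(y)-\nu(y))^2}{\mu(y)+\nu(y)}\ \le\ \mathrm{d_{TV}}(\mu,\nu).$$

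For $x\in C^V$, let $x^{v,c}$ be obtained from $x$ by giving $v$ the colour $c$. A *single-site dynamics* is specified by a distribution $\kappa_v(x,\cdot)$ on $C$ for each $v\in V$ and each $x\in C^V$. From $x$, the chain picks $v$ uniformly and moves to $x^{v,c}$ with probability $\kappa_v(x,c)$. We assume that its transition matrix $P$ is reversible with respect to a distribution $\pi$. The chain then never leaves the support $\Omega$ of $\pi$. Put
$$d(m)=\max_{x\in\Omega}\mathrm{d_{TV}}(P^m(x,\cdot),\pi),\qquad \tau(\varepsilon)=\min\{m: d(m)\le\varepsilon\},$$
with $\tau(\varepsilon)=\infty$ if there is no such $m$.

Let $\pi_v$ be the marginal of $\pi$ at $v$. Define
$$\sigma=\sum_{v}\Big(1-\sum_c\pi_v(c)^2\Big),\qquad \lambda_0=\frac1\sigma\sum_v\mathbf E_\pi\big[1-\kappa_v(x,x(v))\big].$$
We assume $\sigma>0$, and note that $\sigma\le n$. The *influence matrix* $R$ has entries
$$R_{wv}=\max\big\{\mathrm{d_{TV}}(\kappa_v(x,\cdot),\kappa_v(y,\cdot)) : x,y\in C^V\text{ differ only at }w\big\}.$$
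This includes the diagonal entries. Dobrushin's condition for rapid mixing, in its Euclidean form, is $\|R\|<1$. The next theorem gives the constant $\frac12$ whenever $\|R\|\le2$, $\lambda_0\le1$ and $\sigma=n^{1-o(1)}$.

**Theorem 3** *Fix $0<\varepsilon<1/2$. Suppose that a reversible single-site dynamics has $\sigma\ge16$, $\lambda_0\le\lambda$ and $\|R\|\le1+g$, where $\frac12\le\lambda\le2$ and $g\ge0$. Then*
$$\tau(\varepsilon)\ge\frac{n(\log\sigma-2\log\log\sigma)}{\lambda+\max\{\lambda,g\}}-O_\varepsilon(n).$$
*If $g\le\lambda-\delta$ for some $\delta>0$, then $\tau(\varepsilon)\ge\dfrac{n\log\sigma}{2\lambda}-O_{\varepsilon,\delta}(n)$.*

We work with the continuous-time chain $H_t=e^{tn(P-I)}$, in which each vertex is updated at rate 1. Its Dirichlet form is
$$\mathcal E(F)=n\,\mathbf E_\pi[F\,(I-P)F]=\frac12\,\mathbf E_\pi\sum_{v,c}\kappa_v(x,c)\big(F(x^{v,c})-F(x)\big)^2.$$
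Call $T$ a *Poincaré constant* if $\operatorname{Var}_\pi F\le T\,\mathcal E(F)$ for all $F$. The following lemma is standard.

**Lemma 1** *Let $0<\varepsilon<1/2$ and suppose that $d(m)\le\varepsilon$. Then $T=m/((1-2\varepsilon)n)$ is a Poincaré constant. Moreover, for $t=m/n+1$ and all $x\in\Omega$,*
$$\mathrm{d_{TV}}(H_t(x,\cdot),\pi)\le\varepsilon+t/n.$$

**Proof.** Since $|\Omega|\ge2$, we have $d(0)\ge1/2$ and so $m\ge1$. Let $F$ be an eigenfunction of $P$ on $\Omega$ with mean zero and eigenvalue $\theta$. Evaluating $P^mF$ at a point where $|F|$ is largest gives $|\theta|^m\le2\varepsilon$. Hence $\theta\le(2\varepsilon)^{1/m}\le1-(1-2\varepsilon)/m$, which proves the first statement.

The number of updates by time $t$ is Poisson with mean $m+n$. By Chebyshev's inequality it is less than $m$ with probability at most $(m+n)/n^2=t/n$. Since $d$ is non-increasing, the second statement follows. □

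## 3 Preliminary results

We first evaluate the parameters for colourings. The Metropolis rule makes sense for all $x\in C^V$, proper or not.

**Lemma 2** *For the Glauber dynamics on proper colourings,*
$$\sigma=n\Big(1-\frac1k\Big),\qquad\lambda_0\le1,\qquad\|R\|\le1+\frac\rho k.$$
*If $G$ has no isolated vertex then $\lambda_0\le1-1/k$.*

**Proof.** Each $\pi_v$ is uniform by symmetry, which gives $\sigma$. Let $A_v(x)$ be the set of colours missing from the neighbourhood of $v$. If $x$ is proper, an update changes the colour of $v$ with probability $(|A_v(x)|-1)/k$. This is at most $(k-1)/k$, and at most $(k-2)/k$ if $v$ has a neighbour. The bounds on $\lambda_0$ follow.

The distribution $\kappa_v(x,\cdot)$ puts mass $1/k$ on each element of $A_v(x)$, and the remaining mass on $x(v)$. Suppose that $x$ and $y$ differ only at a neighbour $w$ of $v$, and write $A=A_v(x)$ and $A'=A_v(y)$. Both $A\setminus A'$ and $A'\setminus A$ have at most one element. So the two distributions share mass at least
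$$\frac{|A\cap A'|}{k}+1-\frac{\max\{|A|,|A'|\}}k\ \ge\ 1-\frac1k.$$
Thus $R_{wv}\le1/k$ on edges. Also $R_{vv}\le1$, and all other entries vanish. Hence $R$ is bounded entrywise by the identity plus $1/k$ times the adjacency matrix. □

We now return to a general single-site dynamics with $\lambda_0\le\lambda$ and $\|R\|\le1+g$, where $g\ge0$. Define $f:C^V\to\mathbb R^{V\times C}$ by
$$f_{v,c}(x)=\mathbf 1[x(v)=c]-\pi_v(c).$$
We apply $H_t$ to vectors and matrices entrywise. Put
$$h_r=H_rf,\qquad\phi(t)=\mathbf E_\pi\langle f,H_tf\rangle,$$
and define the positive semidefinite matrix
$$\Gamma_r(x)=\frac12\sum_{v,c}\kappa_v(x,c)\big(h_r(x^{v,c})-h_r(x)\big)\big(h_r(x^{v,c})-h_r(x)\big)^{\mathsf T}.$$
Since $H_r$ is self-adjoint in $L^2(\pi)$,
$$\mathbf E_\pi|h_r|^2=\phi(2r),\qquad \mathbf E_\pi\operatorname{tr}\Gamma_r=\sum_{v,c}\mathcal E(H_rf_{v,c})=-\phi'(2r). \tag{3}$$
The next two lemmas control the operator norm and the average trace of $\Gamma_r$.

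**Lemma 3** *For all $x$ and all $r\ge0$ we have $\|\Gamma_r(x)\|\le e^{2gr}$.*

**Proof.** For $F:C^V\to\mathbb R$, let $D_w(F)$ be the largest change in $F$ caused by altering the colour of $w$ alone. Write $D(F)=(D_w(F))_{w\in V}$.

Let $P_v$ denote the update at $v$, and let $x,y$ differ only at $w$. Coupling the two updates optimally gives
$$|P_vF(x)-P_vF(y)|\le\mathbf 1[v\ne w]\,D_w(F)+R_{wv}D_v(F).$$
Summing over $v$ shows that $D(nPF)\le((n-1)I+R)D(F)$ entrywise. Expanding $H_r=e^{-rn}e^{rnP}$ as a power series, we find that $D(H_rF)\le e^{r(R-I)}D(F)$. Therefore $|D(H_rF)|\le e^{gr}|D(F)|$.

Now take $F=\langle a,f\rangle$. Then $D_v(F)=\max_{c,c'}|a_{v,c}-a_{v,c'}|$, so $|D(F)|^2\le2|a|^2$. It follows that
$$a^{\mathsf T}\Gamma_r(x)a\le\tfrac12|D(H_rF)|^2\le e^{2gr}|a|^2. \qquad\square$$

**Lemma 4** *For $0\le u\le t$ we have $-\phi'(u)\le\lambda\phi(u)$ and $\phi(u)\le e^{\lambda(t-u)}\phi(t)$. In particular, $\phi(t)\ge\sigma e^{-\lambda t}$.*

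**Proof.** By the spectral theorem, $\phi$ is a nonnegative combination of exponentials, so $\log\phi$ is convex. We have $\phi(0)=\sigma$. Changing one colour moves $f$ by a vector of squared length 2, so (3) gives $-\phi'(0)=\lambda_0\sigma$. Hence $(\log\phi)'\ge-\lambda_0\ge-\lambda$ on $[0,\infty)$, and the statements follow. □

Finally, consider the Glauber dynamics on $N$ isolated vertices. This is a random walk on $\mathbb Z_k^N$, so all starting states are equivalent. There are $\binom Ni(k-1)^i$ characters with exactly $i$ nontrivial coordinates. Each has eigenvalue $1-i/N$ under $P$, and $e^{-it}$ under $H_t$. By Cauchy–Schwarz and Parseval's identity,
$$4d(m)^2\le\sum_{i\ge1}\binom Ni(k-1)^i(1-i/N)^{2m}\le\exp\big(Nke^{-2m/N}\big)-1.$$
This gives the familiar bound
$$\tau(\varepsilon)\le\tfrac12N\log(Nk)+O_\varepsilon(N). \tag{4}$$

For Theorem 2 we need a close comparison of discrete and continuous time on this graph.

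**Lemma 5** *Fix $k$ and $b>0$. Suppose that $t\ge1$ and $Ne^{-2t}\le b$. On $N$ isolated vertices, for every $x$ and every integer $l\ge0$,*
$$\mathrm{d_{TV}}(P^l(x,\cdot),H_t(x,\cdot))=O_{k,b}\Big(\frac{|l-Nt|+t}{N}\Big).$$

**Proof.** We may assume that $|l-Nt|\le N$, since otherwise the bound is trivial. For $0\le z\le1$ we have $e^{-z}(1-z^2)\le1-z\le e^{-z}$. Hence $0\le e^{-zl}-(1-z)^l\le lz^2e^{-zl}$. Taking $z=i/N$ gives
$$\big|(1-i/N)^l-e^{-it}\big|\le e^{-i(t-1)}\Big(\frac{i^2l}{N^2}+\frac{i|l-Nt|}N\Big)\le2i^2e^{-i(t-1)}\,\frac{|l-Nt|+t}N.$$
Now apply Cauchy–Schwarz and Parseval's identity as above, noting that
$$\sum_{i\ge1}\binom Ni(k-1)^i\,i^4e^{-2i(t-1)}\le\sum_{i\ge1}\frac{i^4(e^2kb)^i}{i!}=O_{k,b}(1). \qquad\square$$

## 4 Calculations

In Sections 4.1–4.3 we prove the following estimate. It remains useful after the chain has mixed, which is essential for Theorem 2.

**Lemma 6** *Suppose that a reversible single-site dynamics has $\lambda_0\le\lambda$, $\|R\|\le1+g$ with $g\ge0$, and Poincaré constant $T$. For $t>0$, put*
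$$J=\int_0^{t/2}e^{gr+\lambda(t/2-r)}\,dr,\qquad B=12\lambda J^2+(2t+6T)e^{gt}.$$
*Then*
$$\sum_{x}\pi(x)\,\Lambda(H_t(x,\cdot),\pi)\ \ge\ \Big(1+\frac{2Be^{\lambda t}}{\sigma}\Big)^{-1}.$$

Let $(X_u)$ be the stationary continuous-time chain, and put $s=t/2$. We distinguish the law $\nu$ of $(X_0,X_t)$ from $\pi\otimes\pi$ using the statistic
$$Q(x,y)=\langle f(x),f(y)\rangle.$$
For colourings, $Q(x,y)$ is the number of vertices where $x$ and $y$ agree, minus $n/k$. The mean of $Q$ is $\phi(t)$ under $\nu$, and zero under $\pi\otimes\pi$.

### 4.1 The covariance at half time

Let $K(x)$ be the covariance matrix of $f(X_s)$ given $X_0=x$. We use the usual semigroup formula for a variance (see [1]). Direct differentiation gives
$$\frac{d}{dr}H_{s-r}\big(h_rh_r^{\mathsf T}\big)=-2H_{s-r}\Gamma_r,$$
and therefore
$$K=H_s(ff^{\mathsf T})-h_sh_s^{\mathsf T}=2\int_0^sH_{s-r}\Gamma_r\,dr. \tag{5}$$
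By Lemma 3, for every $x$,
$$\|K(x)\|\le2se^{2gs}=te^{gt}. \tag{6}$$

For the Frobenius norm, we apply (2) to each $\Gamma_r$ before integrating. By (3) and Lemmas 3 and 4, for $r\le s$ we have
$$\mathbf E_\pi\|\Gamma_r\|_F^2\le e^{2gr}\big(-\phi'(2r)\big)\le\lambda\,e^{2gr+2\lambda(s-r)}\,\phi(t).$$
By Jensen's inequality and stationarity, $H_{s-r}$ does not increase the norm $(\mathbf E_\pi\|\cdot\|_F^2)^{1/2}$. The triangle inequality in (5) now yields
$$\mathbf E_\pi\|K\|_F^2\le4\lambda J^2\phi(t). \tag{7}$$

### 4.2 The two ends of a trajectory

Condition on $X_s=z$. By reversibility and the Markov property, $X_0$ and $X_t$ are then independent, each with law $H_s(z,\cdot)$. Write
$$f(X_0)=h_s(z)+\zeta,\qquad f(X_t)=h_s(z)+\zeta',$$
where $\zeta$ and $\zeta'$ are independent with mean zero and covariance $K(z)$. Then
$$Q=|h_s(z)|^2+\langle h_s(z),\zeta\rangle+\langle h_s(z),\zeta'\rangle+\langle\zeta,\zeta'\rangle.$$
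The last three terms have conditional mean zero and are conditionally uncorrelated. So
$$\operatorname{Var}_\nu Q=\mathbf E_\pi\|K\|_F^2+2\,\mathbf E_\pi\big[h_s^{\mathsf T}Kh_s\big]+\operatorname{Var}_\pi\big(|h_s|^2\big).$$

The first term is bounded by (7). The second is at most $2te^{gt}\phi(t)$, by (3) and (6). For the third, put $a=h_s(y)-h_s(x)$ and observe that
$$\big(|h_s(y)|^2-|h_s(x)|^2\big)^2=\langle h_s(x)+h_s(y),a\rangle^2\le2\langle h_s(x),a\rangle^2+2\langle h_s(y),a\rangle^2.$$
Sum this against $\frac n2\pi(x)P(x,y)$. By reversibility the two terms on the right contribute equally, so
$$\mathcal E\big(|h_s|^2\big)\le4\,\mathbf E_\pi\big[h_s^{\mathsf T}\Gamma_sh_s\big]\le4e^{gt}\phi(t).$$
Using the Poincaré inequality, we conclude that
$$\operatorname{Var}_\nu Q\le\big(4\lambda J^2+(2t+4T)e^{gt}\big)\phi(t). \tag{8}$$

### 4.3 Two independent samples

Under $\pi\otimes\pi$, the variance of $Q$ is $\|\Sigma\|_F^2$, where $\Sigma=\mathbf E_\pi[ff^{\mathsf T}]$. By the first equality in (5),
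$$\Sigma=\mathbf E_\pi K+S,\qquad\text{where }S=\mathbf E_\pi\big[h_sh_s^{\mathsf T}\big].$$
We have $\operatorname{tr}S=\phi(t)$. For any vector $a$,
$$a^{\mathsf T}Sa=\operatorname{Var}_\pi\langle a,h_s\rangle\le T\,\mathbf E_\pi\big[a^{\mathsf T}\Gamma_sa\big]\le Te^{gt}|a|^2.$$
Hence (2) and (7) give
$$\operatorname{Var}_{\pi\otimes\pi}Q\le2\,\mathbf E_\pi\|K\|_F^2+2\|S\|_F^2\le\big(8\lambda J^2+2Te^{gt}\big)\phi(t). \tag{9}$$

By (8) and (9), the two variances sum to at most $B\phi(t)$. Apply Cauchy–Schwarz to the identity $\phi(t)=\sum(\nu-\pi\otimes\pi)\,(Q-\phi(t)/2)$. This gives
$$\phi(t)^2\le2\Lambda(\nu,\pi\otimes\pi)\big(B\phi(t)+\phi(t)^2/2\big).$$
Thus $\Lambda(\nu,\pi\otimes\pi)\ge(1+2B/\phi(t))^{-1}$. The left side equals $\sum_x\pi(x)\Lambda(H_t(x,\cdot),\pi)$, and $\phi(t)\ge\sigma e^{-\lambda t}$ by Lemma 4. This proves Lemma 6. □

### 4.4 Graphs with many isolated vertices

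We return to colourings. Write $d_G$ and $d_0$ for the function $d$ on $G$ and on the edgeless graph with $n$ vertices. The next lemma shows that a small departure from equilibrium on part of $G$ adds to the distance contributed by the isolated vertices.

**Lemma 7** *Fix $k$ and $b>0$. There is $\alpha>0$ such that the following holds for large $n$. Let $m$ be an integer such that $t=m/n$ satisfies $|t-\frac12\log n|\le b$. Let $G$ be the disjoint union of a graph $G'$ on $n'$ vertices and $N=n-n'$ isolated vertices, where $1\le n'\le n/2$. Then for every proper colouring $x'$ of $G'$,*
$$d_G(m)\ \ge\ d_0(m-1)+\alpha\,\Lambda(H'_t(x',\cdot),\pi')-O_{k,b}\Big(\frac{n'\log n}{n}\Big),$$
*where $H'_t$ and $\pi'$ refer to $G'$.*

**Proof.** All constants may depend on $k$ and $b$. Double primes refer to the isolated vertices. Start from $x=(x',x'')$, with $x''$ arbitrary.

*Passing to continuous time.* The number $M$ of the first $m$ steps which fall in $G'$ is binomial with parameters $m$ and $p=n'/n$. Given $M$, the chain has law
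$$(P')^M(x',\cdot)\otimes(P'')^{m-M}(x'',\cdot).$$
We have $m-M-Nt=mp-M$ and $\mathbf E|M-mp|\le\sqrt{n't}$. By Lemma 5, replacing the second factor by $H''_t(x'',\cdot)$ changes the overall law by $O((\sqrt{n't}+t)/n)$ in total variation.

The law of $M$ is within total variation distance $p$ of the Poisson law with mean $mp=n't$ (Barbour and Hall [2]). So $P^m(x,\cdot)$ is within $O(n't/n)$ of $H'_t(x',\cdot)\otimes H''_t(x'',\cdot)$.

Let $W$ and $L$ be the densities of these two factors with respect to $\pi'$ and $\pi''$. Under $\pi$ they are independent and have mean 1. For $w\ge0$ define $\Psi(w)=\mathbf E(1-wL)_+$. The distance of the product from $\pi$ is $\mathbf E\,\Psi(W)$, and so
$$d_G(m)\ge\mathbf E\,\Psi(W)-O(n't/n). \tag{10}$$

Let $W_0$ be defined like $W$, but with all edges of $G'$ deleted. Lemma 5, applied to all $n$ vertices with $l=m-1$, gives
$$d_0(m-1)\le\mathbf E\,\Psi(W_0)+O(t/n). \tag{11}$$
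A single isolated vertex started at colour $c$ has density $1+e^{-t}(k\mathbf 1[\,\cdot=c]-1)$ at time $t$. Hence
$$\mathbf E(W_0-1)^2=\big(1+(k-1)e^{-2t}\big)^{n'}-1=O(n'/n). \tag{12}$$

*The convexity of $\Psi$.* The same formula shows that $\log L$ is an affine function of a binomial variable with parameters $N$ and $1/k$. Since $e^{-t}=\Theta(n^{-1/2})$, it has mean $O(1)$ and variance $\Theta(1)$. By the Berry–Esseen theorem there is $\alpha_1>0$ such that every interval $U\subseteq[\frac12,2]$, of length $|U|$, satisfies
$$\alpha_1|U|-O(n^{-1/2})\le\operatorname{Prob}[L\in U]\le O\big(|U|+n^{-1/2}\big).$$

The function $\Psi$ is convex, with right derivative $\Psi'(w)=-\mathbf E[L\,\mathbf 1(wL<1)]\in[-1,0]$. For $w\in[\frac12,2]$, apply the last display to the interval between $1$ and $1/w$. For other $w$, use the monotonicity and boundedness of $\Psi'$. This shows that, for some $\alpha_2>0$ and all $w\ge0$,
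$$\alpha_2\min\{|w-1|,1\}-O(n^{-1/2})\le|\Psi'(w)-\Psi'(1)|\le O\big(|w-1|+n^{-1/2}\big).$$
Integrate from $1$ to $w$, and use $\min\{(w-1)^2,|w-1|\}\ge(w-1)^2/(w+1)$. For some $\alpha>0$ and large $n$ we obtain
$$\frac\alpha2\cdot\frac{(w-1)^2}{w+1}-O\Big(\frac1n\Big)\le\Psi(w)-\Psi(1)-\Psi'(1)(w-1)\le O\Big((w-1)^2+\frac1n\Big).$$

Take expectations in the left inequality with $w=W$, and in the right inequality with $w=W_0$. The linear terms vanish. Using (12),
$$\mathbf E\,\Psi(W)\ge\Psi(1)+\alpha\,\Lambda(H'_t(x',\cdot),\pi')-O(1/n),\qquad\mathbf E\,\Psi(W_0)\le\Psi(1)+O(n'/n).$$
Together with (10) and (11), this proves the lemma. □

## 5 Synthesis

We record two bounds on the integral in Lemma 6:
$$4J^2\le t^2e^{\max\{\lambda,g\}t},\qquad\text{and}\qquad J^2\le\delta^{-2}e^{\lambda t}\ \text{ if }g\le\lambda-\delta. \tag{13}$$

**Proof of Theorem 3.** Write $\tau=\tau(\varepsilon)$. Both denominators in the theorem are at least 1, so we may assume that $\tau\le n\log\sigma$. Put $t=\tau/n+1$. Since $n\ge\sigma\ge16$, we have $t/n\le1/4$.

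By Lemma 1, we may take $T=t/(1-2\varepsilon)$, and every $H_t(x,\cdot)$ with $x\in\Omega$ is within distance $3/4$ of $\pi$. Since $\Lambda\le\mathrm{d_{TV}}$, Lemma 6 gives
$$\sigma\le6Be^{\lambda t}.$$
The first bound in (13), with $t\le1+\log\sigma$, now shows that
$$\sigma\le O_\varepsilon(\log^2\sigma)\,e^{(\lambda+\max\{\lambda,g\})t}.$$
If $g\le\lambda-\delta$, the second bound gives instead
$$\sigma\le6e^{2\lambda t}\big(24\delta^{-2}+O_\varepsilon(t)\,e^{-\delta t}\big)=O_{\varepsilon,\delta}(1)\,e^{2\lambda t}.$$
In each case, take logarithms and substitute $\tau=n(t-1)$. □

**Proof of Theorem 1.** Values $n<32$ are absorbed in the error term. Otherwise, by Lemma 2, we can apply Theorem 3 with $n/2\le\sigma\le n$, $\lambda=1$ and $g=\rho/k$. Here $g\le1$ if $k\ge\rho$, and $g\le1-\delta/(1+\delta)$ if $k\ge(1+\delta)\rho$. □

**Proof of Theorem 2.** All constants may depend on $k$ and $\varepsilon$. Let $m$ be the mixing time $\tau(\varepsilon)$ of the edgeless graph, so that $d_0(m-1)>\varepsilon$. By (4) and the second part of Theorem 1,
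$$m/n=\tfrac12\log n+O(1).$$
Suppose, for a contradiction, that $d_G(m)\le\varepsilon$.

Let $G'$ be obtained from $G$ by deleting its isolated vertices, and let it have $n'\ge2$ vertices. By Lemma 1, $G$ has a Poincaré constant $T=O(\log n)$. The same constant serves for $G'$, as we see by considering functions of the colouring of $G'$ alone.

By Lemma 2, we can apply Lemma 6 to $G'$ with $\lambda=1-1/k$, $g=1$ and $\sigma\ge n'/2$. For $t\in\{m/n,\ m/n+1\}$, the first bound in (13) gives
$$Be^{\lambda t}=O\big(e^{(2-1/k)t}\log^2n\big)=O\big(n^{1-1/(2k)}\log^2n\big).$$
Put $\eta=1/(3k)$. For large $n$ and each of these two times, some proper colouring $x'$ of $G'$ therefore satisfies
$$\Lambda(H'_t(x',\cdot),\pi')\ge\big(1+n^{1-\eta}/n'\big)^{-1}. \tag{14}$$

*Case 1: $n'\ge3n^{1-\eta}$.* Take $t=m/n+1$. By (14), the continuous-time chain on $G'$ is at total variation distance at least $3/4$ from equilibrium. The same is then true of the chain on $G$, started from any extension of $x'$. But Lemma 1 bounds this distance by $\varepsilon+o(1)$, a contradiction.

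*Case 2: $n'<3n^{1-\eta}$.* Take $t=m/n$. The right side of (14) is at least $n'n^{\eta-1}/4$, and $n'\le n/2$ for large $n$. By Lemma 7,
$$d_G(m)\ge d_0(m-1)+\frac{n'}n\Big(\frac{\alpha n^\eta}4-O(\log n)\Big)>\varepsilon$$
for large $n$. This is again a contradiction. □

Theorem 3 also applies to heat-bath dynamics, in which $\kappa_v(x,\cdot)$ is the conditional law of the colour of $v$ given all the others.

**Corollary 1** *For $n\ge3$ and $0<\varepsilon<1/2$, the bound (1) holds for the heat-bath dynamics of each of the following:*

*(i) proper $k$-colourings with $k\ge\Delta+\rho/2$, and in particular with $k\ge3\Delta/2$;*

*(ii) the $k$-state Potts model $\pi(x)\propto\exp\big(\sum_{\{u,v\}}\beta_{uv}\mathbf 1[x(u)=x(v)]\big)$, with couplings of either sign, provided that the matrix $\big(\tanh(|\beta_{uv}|/2)\big)$, with zero diagonal, has norm at most 2.*

**Proof.** In both cases $\sigma=n(1-1/k)$ by symmetry. In equilibrium, an update at $v$ leaves the colour unchanged with probability $\mathbf E_\pi\sum_c\kappa_v(x,c)^2$. By Jensen's inequality this is at least $\sum_c\pi_v(c)^2$, so $\lambda_0\le1$. Also $R_{vv}=0$.

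In (i), $\kappa_v(x,\cdot)$ is uniform on $A_v(x)$, which has at least $k-\Delta>0$ elements for every $x\in C^V$. Recolouring one neighbour removes at most one element and adds at most one. Hence $R_{wv}\le1/(k-\Delta)$ on edges, and $\|R\|\le\rho/(k-\Delta)\le2$.

In (ii), recolouring $w$ changes the conditional odds of any set of colours at $v$ by a factor at most $e^{2|\beta_{wv}|}$. Its probability therefore changes by at most $\tanh(|\beta_{wv}|/2)$, and again $\|R\|\le2$.

Now apply Theorem 3 with $\lambda=g=1$. □

We have not shown that the constant $\frac12$ is valid for the Metropolis chain when $k<\rho$, or for the heat-bath chain when $k<\Delta+\rho/2$. In those ranges the same argument gives a smaller constant. Nor have we shown that the edgeless graph is asymptotically fastest when $k$ grows like a power of $n$.
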